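# A Cube-Root Law for the Clustering Threshold in Smoothed Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion Penalized Federated Clustering (FPFC) smooths a SCAD fusion penalty of level $\lambda$ over a width $\xi$, and groups devices whose models lie within a threshold $\nu$. We determine how large $\nu$ must be so that no cluster of the unsmoothed problem is split. When the strong convexity of the losses exceeds the concavity of the penalty, smoothing moves each model by $O(\lambda^{2/3}\xi^{1/3})$, uniformly in the data, the dimension and the number $m$ of devices. For fixed $m$ and Lipschitz gradients, the exponent of $\xi$ improves to $2^{m-2}/(2^{m-1}-1)$. As $\xi/\lambda\to0$, both exponents are optimal in the worst case in every dimension $d\ge2$, already for quadratic losses. For $d=1$, the optimal exponents are $2/3$ and $1$.

## Introduction

Pairwise fusion forms clusters by penalizing the differences between individual models (Hocking et al. 2011; Ma and Huang 2017). The penalty has a kink at zero, which makes models coincide. FPFC (Yu et al. 2023) replaces the kink of the SCAD penalty (Fan and Li 2001) by a parabola of width $\xi$. Models then no longer coincide, so clusters are read off with a threshold $\nu$, for which the range $[\xi,0.5]$ is suggested. The long version (Yu et al. 2022) reports experiments in which a small $\xi$ does not change the clusters. It gives no bound on how far smoothing can pull a cluster apart.

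The usual analysis of smoothing (Nesterov 2005; Chen et al. 2012) controls the objective value. With strong convexity, it bounds the error of one device by $O(\sqrt{m\lambda\xi})$, which deteriorates as devices are added. Jiang and Vavasis (2020) certify the clusters of convex clustering from approximate solutions, but their termination guarantee excludes the values of $\lambda$ at which clusters merge. Sturm (2000) showed that repeated square roots govern error bounds for degenerate conic systems. We borrow that idea, although his result identifies neither the exponent for fusion nor a bound uniform in $m$.

In this paper, we ask for the smallest threshold that is safe for all data, and we find its order for strongly convex problems. In dimension at least two, it is neither $\xi$ nor $\sqrt{\xi}$ when $m$ is unrestricted. It is $\xi^{1/3}$.

## Approach

There are $m\ge2$ devices with losses $f_i$ and models $\omega_i\in\mathbb R^d$. For $a>2$, the SCAD penalty is defined by $P(0)=0$ and
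$$P'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}.$$
For $0<\xi<\lambda$, its surrogate $\tilde P$ equals $\lambda(t^2+\xi^2)/(2\xi)$ on $[0,\xi]$ and $P$ elsewhere. The exact objective is
$$F(\omega)=\sum_{i=1}^m f_i(\omega_i)+\frac1{2m}\sum_{i,j=1}^m P(\|\omega_i-\omega_j\|),$$
and $\tilde F$ is the same with $\tilde P$. Put $\gamma=1/(a-1)$. We also allow the convex penalty $P(t)=\lambda t$, for which $a=\infty$ and $\gamma=0$.

**Assumption 1.** Each $f_i$ is differentiable and $\mu$-strongly convex, with $\mu_0:=\mu-\gamma>0$. Moreover, $\xi\le\Lambda:=\lambda/\mu_0$.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz.

Under Assumption 1, $F$ and $\tilde F$ have unique stationary points $\omega^*$ and $\tilde\omega$, which are their minimizers. Write $\theta^*_{ij}=\omega_i^*-\omega_j^*$ and $\tilde\theta_{ij}=\tilde\omega_i-\tilde\omega_j$. The *exact clusters* are the classes of the relation $\theta^*_{ij}=0$. A converged run of FPFC groups $i$ with $j$ when $\|\tilde\theta_{ij}\|\le\nu$. We study this limit through the error
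$$\mathcal E=\max_i\|\tilde\omega_i-\omega_i^*\|.$$
All proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1, for all $m$ and $d$,*
$$\mathcal E\le\min\Big\{\frac12\sqrt{m\Lambda\xi},\ \frac{3\mu}{2\mu_0}(\Lambda^2\xi)^{1/3}\Big\}.$$

The first term is the standard one. The second does not depend on $m$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $d$,*
$$\mathcal E\le\frac{2L_f}{\mu_0}\,m^{3/2}\Lambda\Big(\frac\xi\Lambda\Big)^{p_m},\qquad p_m=\frac{2^{m-2}}{2^{m-1}-1}.$$

For $m=2,3,4,5$, the exponents are $1$, $2/3$, $4/7$ and $8/15$.

**Theorem 3.** *Under Assumption 1, if $d=1$, then*
$$\mathcal E\le\frac{\mu}{\mu_0}\min\big\{2m\xi,\ 8(\Lambda\xi^2)^{1/3}\big\}.$$

The matching lower bounds use the *quadratic losses* $f_i(\omega_i)=\frac12\|\omega_i-x_i\|^2$, which satisfy both assumptions.

**Theorem 4.** *Let $t=\xi/\lambda$. In each case below, there are quadratic losses for which all devices form one exact cluster and the stated conclusion holds.*

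*(a) If $d\ge2$, $t<2^{-30}$ and $m\ge4\log_2\log_2(1/t)$, the smoothed models split into two nonempty sets at distance at least $2^{-13}\lambda\min\{\sqrt{mt},\,t^{1/3}\}$.*

*(b) If $d\ge2$, $m\ge3$ and $t\le t_0(m)$, one smoothed model is at distance at least $c_m\lambda t^{p_m}$ from all the others. Here $t_0(m),c_m>0$ depend only on $m$.*

*(c) If $d\ge1$ and $t\le1/8$, two smoothed models are at distance at least $\frac18\lambda\min\{mt,\,t^{2/3}\}$.*

Cases (a) and (b) produce a gap, so taking connected components of the threshold graph does not help. The data in Theorem 4 depend on $\xi$. However, any fixed multiple of $\xi$ also fails on some fixed data set whose exact clustering is stable.

**Proposition 1.** *Let $\lambda=1$ and $M\ge1$. There are $x_0,x_1,x_2\in\mathbb R^2$ such that, with quadratic losses, these and all nearby data form one exact cluster, while $\min_{j=0,1}\|\tilde\theta_{2j}\|/\xi\to M$ as $\xi\to0$.*

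## Results

**The smallest safe threshold.** For quadratic losses, define
$$\nu^*=\sup_{x_1,\dots,x_m}\ \max\{\|\tilde\theta_{ij}\|:\theta^*_{ij}=0\}.$$
Since $\theta^*_{ij}=0$ implies $\|\tilde\theta_{ij}\|\le2\mathcal E$, Theorems 1–4 give Table 1.

| | $m$ fixed | $m\ge4\log_2\log_2(1/t)$ | supremum over $m$ |
|---|---|---|---|
| $d=1$ | $t$ | $\min\{mt,\ t^{2/3}\}$ | $t^{2/3}$ |
| $d\ge2$ | $t^{p_m}$ | $\min\{\sqrt{mt},\ t^{1/3}\}$ | $t^{1/3}$ |

Table 1: Exact order of $\nu^*/\lambda$ for small $t=\xi/\lambda$. Constants depend only on $a$, and also on $m$ in the first column.

**Resolution.** Let $\varepsilon$ be any applicable bound from Theorems 1–3, and suppose that distinct exact cluster models are more than $4\varepsilon$ apart. By the triangle inequality, the threshold $\nu=2\varepsilon$ returns the exact clusters.

Conversely, let $\Delta\ge\xi$. Take $\|x_1\|=\Delta+P'(\Delta)$ and $x_2=\dots=x_m=0$. Both objectives are then minimized by the same two models, at distance $\Delta$. A threshold that is correct whenever exact cluster models are at least $\Delta$ apart must therefore be smaller than $\Delta$. It must also be at least the distances in Theorem 4. So Table 1 also gives the finest separation that a fixed threshold can always resolve.

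**Conclusions.** For strongly convex problems, a threshold of order $\lambda^{2/3}\xi^{1/3}$ is safe for any number of devices, and in dimension at least two this order cannot be lowered. The results are worst-case, and the constants are not optimized. For $d\ge2$ and $m<4\log_2\log_2(1/t)$, we determine the exponent for each fixed $m$, but not the sharp dependence of the constant on $m$. Nonconvex losses and the error after finitely many rounds are not covered.

## Appendix

### Optimality Conditions

The function $H(z)=\lambda\|z\|-P(\|z\|)$ is convex. Its gradient is odd, $\gamma$-Lipschitz, and zero for $\|z\|\le\lambda$. Define
$$S(\omega)=\sum_i f_i(\omega_i)-\frac1{2m}\sum_{i,j}H(\omega_i-\omega_j).$$
Because $\frac1{2m}\sum_{i,j}\|y_i-y_j\|^2\le\sum_i\|y_i\|^2$, the function $S$ is $\mu_0$-strongly convex. Under Assumption 2, both $S$ and $\frac{L_f}2\|\cdot\|^2-S$ are convex, so $\nabla S$ is $L_f$-Lipschitz.

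Each of $F$ and $\tilde F$ is $S$ plus a convex function. Their minimizers are characterized by
$$\nabla_iS(\omega^*)+\frac\lambda m\sum_jq_{ij}=0,\qquad \nabla_iS(\tilde\omega)+\frac\lambda m\sum_j\psi_{ij}=0.\tag{1}$$
Here $q_{ij}=-q_{ji}$, $\|q_{ij}\|\le1$, $\theta^*_{ij}=\|\theta^*_{ij}\|q_{ij}$, and $\psi_{ij}=\tilde\theta_{ij}/\max\{\xi,\|\tilde\theta_{ij}\|\}$. With $e=\tilde\omega-\omega^*$ and $b_{ij}=q_{ij}-\psi_{ij}$, subtraction gives
$$\nabla_iS(\tilde\omega)-\nabla_iS(\omega^*)=\frac\lambda m\sum_jb_{ij}.\tag{2}$$

**Lemma 1.** *For every pair, with the indices $ij$ omitted,*
$$\langle b,\theta^*\rangle\ge\tfrac12\|\theta^*\|\|b\|^2,\qquad 
\langle b,\tilde\theta\rangle\le\tfrac\xi2\,I(\|\tilde\theta\|<\xi)-\tfrac12\|\tilde\theta\|\|b\|^2.$$
*Consequently,*
$$\langle b_{ij},e_i-e_j\rangle\le\tfrac\xi2-\tfrac12\|e_i-e_j\|\|b_{ij}\|^2.\tag{3}$$

*Proof.* We have
$$2\langle b,q\rangle=\|q\|^2-\|\psi\|^2+\|b\|^2,\qquad 2\langle b,\psi\rangle=\|q\|^2-\|\psi\|^2-\|b\|^2.$$
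If $\theta^*\ne0$, then $\|q\|=1\ge\|\psi\|$, which gives the first inequality. If $\|\tilde\theta\|\ge\xi$, then $\|\psi\|=1\ge\|q\|$, and otherwise $\tilde\theta=\xi\psi$. These two cases give the second. Subtracting and using $e_i-e_j=\tilde\theta-\theta^*$ proves (3). ∎

### Proof of Theorem 1

Let $\sigma^2=\frac1m\sum_i\|e_i\|^2$. Pair (2) with $e_i$, sum over $i$, and apply (3):
$$\mu_0m\sigma^2\le\frac\lambda{2m}\sum_{i,j}\langle b_{ij},e_i-e_j\rangle\le\frac{\lambda m\xi}4 .$$
Thus $\sigma^2\le\Lambda\xi/4$. The first bound follows from $\mathcal E\le\sqrt m\,\sigma$.

Now choose $i$ with $r=\|e_i\|=\mathcal E>0$. By (3),
$$\langle b_{ij},e_i\rangle\le\tfrac\xi2-\tfrac12\|e_i-e_j\|\|b_{ij}\|^2+\|b_{ij}\|\|e_j\|.$$
If $\|e_j\|\le r/2$, then $\|e_i-e_j\|\ge r/2$, and maximizing over $\|b_{ij}\|$ bounds the last two terms by $\|e_j\|^2/r$. Otherwise they are at most $2\|e_j\|\le4\|e_j\|^2/r$. Hence the right side of (2), paired with $e_i$, is at most $\lambda\xi/2+4\lambda\sigma^2/r$.

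The left side, paired with $e_i$, is at least
$$\mu r^2-\frac{\gamma r}m\sum_j\|e_i-e_j\|\ge\mu_0r^2-\gamma r\sigma.$$
Therefore
$$r^3\le\frac\gamma{\mu_0}\sigma r^2+\frac{\Lambda\xi}2r+\Lambda^2\xi.$$
One of the three terms is at least $r^3/3$, so
$$r\le\max\Big\{\frac{3\gamma}{2\mu_0}\sqrt{\Lambda\xi},\ \sqrt{\tfrac32\Lambda\xi},\ (3\Lambda^2\xi)^{1/3}\Big\}.$$
Since $\xi\le\Lambda$, we have $\sqrt{\Lambda\xi}\le(\Lambda^2\xi)^{1/3}$. Also $\mu/\mu_0=1+\gamma/\mu_0$. This proves the second bound. ∎

### Proof of Theorem 2

Let $R=\|e\|\ge\mathcal E$, and assume $R>0$. Let $h_1\ge\dots\ge h_{m-1}$ be the edge lengths of a minimum spanning tree of $\tilde\omega_1,\dots,\tilde\omega_m$, and put $h_m=0$.

For $0\le k\le m-1$, delete the $k$ longest edges. Each component has diameter at most $\delta=mh_{k+1}$. If $k\ge1$, distinct components are at distance at least $h_k$. Define $\hat\omega$ by moving all points of each component to one of its members, and put $\hat\theta_{ij}=\hat\omega_i-\hat\omega_j$.

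Suppose that $k=0$ or $h_k\ge\xi$, and pair (2) with $\hat\omega-\omega^*$. The left side is at least $\mu_0R^2-L_f\sqrt mR\delta$. The right side is
$$\frac\lambda{2m}\sum_{i,j}\langle b_{ij},\hat\theta_{ij}-\theta^*_{ij}\rangle.$$
By Lemma 1, $\langle b_{ij},\theta^*_{ij}\rangle\ge0$. Within a component, $\hat\theta_{ij}=0$. Between components, Lemma 1 gives
$$\langle b_{ij},\hat\theta_{ij}\rangle\le-\tfrac12h_k\|b_{ij}\|^2+2\delta\|b_{ij}\|\le2\delta^2/h_k.$$
Thus
$$\mu_0R^2\le L_f\sqrt mR\delta+\lambda m\delta^2/h_k,$$
where the last term is absent for $k=0$. With $c=\mu_0/(2L_fm^{3/2})$, it follows that
$$h_1\ge cR,\qquad h_{k+1}\ge cR\min\{1,\sqrt{h_k/\Lambda}\}\quad\text{whenever }h_k\ge\xi.\tag{4}$$

Put $y=cR/\Lambda$. Since $R^2=m\sigma^2\le m\Lambda^2/4$, we have $y\le1$. As $h_m=0$, (4) forces $h_{m-1}<\xi$. Let $k\le m-1$ be the first index with $h_k<\xi$. Induction on (4) gives $h_k\ge\Lambda y^{2-2^{1-k}}$. Hence
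$$y^{2-2^{2-m}}\le y^{2-2^{1-k}}<\xi/\Lambda.$$
Since $1/p_m=2-2^{2-m}$, the theorem follows. ∎

### Proof of Theorem 3

We use a level-set argument. Let $M(t)$ be the fraction of devices with $e_i>t$. Let $\bar e$ be the mean error, and put $t_*=\gamma(-\bar e)_+/\mu_0$.

For $t>0$, sum (2) over $T=\{i:e_i>t\}$ and divide by $m$. Pair terms inside $T$ cancel. The left side is at least
$$\frac\mu m\sum_{i\in T}e_i-\frac\gamma{m^2}\sum_{i\in T,\,j\notin T}(e_i-e_j)=\frac1m\sum_{i\in T}(\mu_0e_i+\gamma\bar e)\ge\mu_0M(t)(t-t_*).$$
For $i\in T$ and $j\notin T$, we have $\tilde\theta_{ij}>\theta^*_{ij}$. If $b_{ij}>0$, then $q_{ij}>-1$ and $\psi_{ij}<1$, so $0\le\theta^*_{ij}<\tilde\theta_{ij}<\xi$. In that case $b_{ij}\le1$ and $e_i-e_j<\xi$. Therefore
$$M(t)(t-t_*)\le\Lambda\,[M(t)-M(t+\xi)]\,[M(t-\xi)-M(t)].\tag{5}$$

We claim that
$$Q:=\max_ie_i-t_*\le B:=\min\{2m\xi,\ 8(\Lambda\xi^2)^{1/3}\}.$$
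This is clear if $Q<2\xi$. Otherwise put $N=\lfloor Q/(2\xi)\rfloor$, $\eta=Q/(2\Lambda)$ and $M_k=M(\max_ie_i-k\xi)$. Then $M_0=0<M_1$, and (5) gives
$$(M_k-M_{k-1})(M_{k+1}-M_k)\ge\eta M_k>0,\qquad1\le k\le N.\tag{6}$$
All $N+1$ increments are at least $1/m$, so $Q<2(N+1)\xi\le2m\xi$.

Next let $s_k=\sqrt{M_k}$ and $D_k=s_{k+1}-s_{k-1}$. If $s_{k+1}\le2s_k$, then (6) gives $\eta\le\frac32D_k^2$. If $s_{k+1}>2s_k$, then $D_k\ge s_{k+1}/2$, while (6) gives $M_{k+1}\ge\eta$. In both cases $D_k\ge\sqrt\eta/2$. Since $\sum_{k=1}^ND_k\le2$, we get $N^2\eta\le16$. With $N\ge Q/(4\xi)$, this yields $Q^3\le512\Lambda\xi^2$ and proves the claim.

By reflecting the line, we may assume $\bar e\ge0$. The claim gives $\bar e\le\max_ie_i\le B$. Applied to the reflected problem, it gives $\max_i(-e_i)\le B+\gamma\bar e/\mu_0\le B\mu/\mu_0$. ∎

### Proof of Theorem 4

By rescaling, take $\lambda=1$. We choose the smoothed solution first and derive the data from it. The next lemma uses the fusion certificate of Chiquet, Gutierrez, and Rigaill (2017).

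**Lemma 2.** *Let $z_1,\dots,z_m$ have mean $\bar z$ and diameter at most $1$. Put $\psi_{ij}=(z_i-z_j)/\max\{\xi,\|z_i-z_j\|\}$. Suppose that vectors $b_{ij}=-b_{ji}$ satisfy*
$$\|\psi_{ij}+b_{ij}\|\le1,\qquad\frac1m\sum_jb_{ij}=z_i-\bar z.\tag{7}$$
*Then, for the data $x_i=z_i+\frac1m\sum_j\psi_{ij}$, we have $\tilde\omega_i=z_i$ and $\omega_i^*=\bar z$ for all $i$.*

*Proof.* The $\nabla H$ terms vanish at both configurations, and (1) holds with $q=\psi+b$. ∎

Below, $u_j$ is the first coordinate vector for odd $j$ and the second for even $j$. Any $b_{ij}$ not specified directly or by antisymmetry is zero.

**Part (a), step 1: nested rhombi.** For $j=1,\dots,k$, place a fraction $w_j$ of the devices at each of the two points $\pm r_ju_j$. Call these devices level $j$, and place the remaining devices at $0$. Assume
$$r_1=\xi/4,\qquad\xi\le r_2\le\dots\le r_k\le\tfrac12.$$
We show that (7) is solvable if some $0<E\le w_1^2\xi/8$ satisfies
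$$\sum_{j=1}^kw_jr_j^2+\sum_{j=2}^k\eta_j\le E,\qquad\text{where }\ \eta_j=\frac{E^2r_j}{w_jw_{j-1}r_{j-1}^2}.\tag{8}$$

Starting from $B_{k+1}=0$, define downwards $A_j=B_{j+1}+w_jr_j^2$ and, for $j\ge2$, $B_j=A_j+\eta_j$. By (8), all these numbers lie in $[0,E]$. Set
$$\alpha_1=\frac{A_1}{w_1^2r_1},\qquad\alpha_j=\frac{A_j}{2w_jw_{j-1}r_j},\qquad\beta_j=\frac{B_j}{2w_jw_{j-1}r_{j-1}}\quad(j\ge2).$$
From a device at $r_1u_1$ to one at $-r_1u_1$, take $b=\alpha_1u_1$. From a device at $\epsilon r_ju_j$ to one at $\epsilon'r_{j-1}u_{j-1}$, where $\epsilon,\epsilon'\in\{\pm1\}$, take
$$b=\epsilon\alpha_ju_j+\epsilon'\beta_ju_{j-1}.$$

At a device located at $\epsilon r_ju_j$, the perpendicular components cancel, and the average of $b$ is
$$\epsilon\,\frac{A_j-B_{j+1}}{w_jr_j}\,u_j=\epsilon r_ju_j.$$
Since $\bar z=0$, this is the equation in (7).

It remains to check the norms. Between the two points of level $1$, we have $\psi=u_1/2$ and $0\le\alpha_1\le1/2$. Between levels $j$ and $j-1$, the distance $D$ lies in $[\xi,2r_j]$, and
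$$\|\psi+b\|^2=1-\frac{\eta_j}{w_jw_{j-1}D}+\alpha_j^2+\beta_j^2.$$
Both $\alpha_j$ and $\beta_j$ are at most $E/(2w_jw_{j-1}r_{j-1})$. Hence $\alpha_j^2+\beta_j^2\le\eta_j/(2w_jw_{j-1}r_j)$, and the norm is at most $1$.

**Part (a), step 2: parameters.** Put
$$E=2^{-20}\xi,\qquad s=E/16,\qquad y_j=2^{2^j+3j-7},\qquad\bar w_j=\lceil2^{-j-3}m\rceil/m.$$
Then $y_1=1/4$, $y_2=8$ and $\bar w_j/2\le\bar w_{j+1}\le\bar w_j$. Let $J$ be the least index with $\bar w_J(y_J\xi)^2\ge s$, and let $\ell=\log_2(1/\xi)>30$.

Since $64\xi^2<s$, we have $J\ge3$. If $2^j\ge\ell$, then $\bar w_j(y_j\xi)^2\ge2^{5j-17}\ge s$, so $J\le\lceil\log_2\ell\rceil$. In particular, $2^{-J-3}\ge1/(16\ell)\ge\xi^{1/3}$.

Take $k=J+1$ and
$$w_j=\bar w_j\ \ (j\le J),\qquad w_k=\lceil m\xi^{1/3}\rceil/m,$$
$$r_j=y_j\xi\ \ (j<J),\qquad r_J=\sqrt{s/w_J},\qquad r_k=2\sqrt{s/w_k}.$$
Minimality of $J$ gives $r_{J-1}\le r_J\le y_J\xi$. Also $\xi^{1/3}\le w_k\le w_J$, so $2r_J\le r_k\le1/2$. Since $w_1\ge1/16$, we have $E\le w_1^2\xi/8$. The levels use at most
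$$2(m/8+J)+2(m/64+1)\le\tfrac9{32}m+2\log_2\ell+4\le m$$
devices, because $m\ge4\log_2\ell$ and $\log_2\ell>4.9$.

We now verify (8).

- For $j<J$, the terms $w_jr_j^2$ at least double at each step and stay below $s$. Thus $\sum_jw_jr_j^2\le2s+s+4s=7E/16$.
- For $2\le j\le J$, we have $y_j/y_{j-1}^2=2^{13-3j}$ and $w_jw_{j-1}\ge2^{-2j-5}$. Thus $\eta_j\le2^{-j-2}E$, and these terms sum to at most $E/8$.
- Finally, $\eta_k=2E^2/(\sqrt s\,w_k^{3/2})\le E/128$.

The total is below $E$, so Lemma 2 applies. Since $w_k\le2\max\{1/m,\xi^{1/3}\}$, the distance from level $k$ to all other devices is at least
$$r_k/2=2^{-12}\sqrt{\xi/w_k}\ge2^{-13}\min\{\sqrt{m\xi},\ \xi^{1/3}\}.$$

**Part (b).** Number the devices $0,\dots,k$, where $k=m-1$. Define $\tau>0$ by $m\xi=16^k\tau^{2^k-1}$, and take $\xi$ small enough that $\tau\le1/64$. Put
$$z_0=0,\qquad z_j=r_ju_j,\qquad r_1=\xi/2,\qquad\frac{r_{j-1}}{r_j}=t_j:=16\tau^{2^{j-2}}\quad(2\le j\le k).$$
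Then $t_j\le1/4$, and $t_{j+1}=t_j^2/16$ for $j<k$. The largest radius is $R=r_k=8\tau^{2^{k-1}}/m$. Thus $2mR=t_k^2/16$ and $m\|z_j-\bar z\|\le t_k^2/16$ for every $j$.

For $j=k,\dots,2$ in turn, put
$$\phi_j=m(z_j-\bar z)-b_{j,j+1},$$
with $b_{k,k+1}=0$. Define $b_{j0}$ and $b_{j,j-1}$ by
$$\psi_{j0}+b_{j0}=\psi_{j,j-1}+b_{j,j-1}=\tfrac12(\psi_{j0}+\psi_{j,j-1}+\phi_j).\tag{9}$$
Then $b_{j0}+b_{j,j-1}=\phi_j$, which is the equation in (7) at device $j$.

We check by downward induction that (9) has norm at most $1$ and that $\|b_{j,j-1}\|\le t_j$. The induction hypothesis gives $\|\phi_j\|\le t_j^2/8$. The unit vectors $\psi_{j0}$ and $\psi_{j,j-1}$ form the angle $\arctan t_j$, so their distance lies in $[t_j/\sqrt2,\,t_j]$. Their midpoint therefore has norm at most $1-t_j^2/16$. Hence (9) has norm at most $1$, and $\|b_{j,j-1}\|\le(t_j+\|\phi_j\|)/2\le t_j$.

Finally set $b_{10}=m(z_1-\bar z)-b_{12}$. Its norm is at most $t_k^2/16+t_2\le1/2$, and $\|\psi_{10}\|=1/2$. The equation at device $0$ follows because both sides of the equations in (7) sum to zero. Lemma 2 applies, and the distance from $z_k$ to the other points is at least
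$$\frac R2=\frac4m\Big(\frac{m\xi}{16^{m-1}}\Big)^{p_m}.$$

**Part (c).** Let $n=\min\{m,\lfloor\xi^{-1/3}\rfloor\}\ge2$. Place $\lfloor m/n\rfloor$ devices at each of the collinear points
$$\zeta_j=\Big(j-\frac{n+1}2\Big)\frac\xi2,\qquad1\le j\le n,$$
and place the rest at $0$. Each group is a fraction $w\ge1/(2n)$ of the devices. From group $j+1$ to group $j$, take
$$b=\frac1w\sum_{l>j}\zeta_l=\frac{j(n-j)\xi}{4w}\le\frac{n^3\xi}8\le\frac18.$$
On these pairs $\psi=1/2$, and the equations in (7) hold by telescoping. The diameter is $(n-1)\xi/2$, which lies between $\frac18\min\{m\xi,\xi^{2/3}\}$ and $1$. ∎

### Proof of Proposition 1

Let $z_0=0$, $z_1=u_1/2$ and $z_2=Mu_2$. Let $\Pi$ be the projection onto the unit ball, and set
$$\hat\psi_{ij}=\Pi(z_i-z_j),\qquad x_i=\tfrac13\sum_j\hat\psi_{ij}.$$
With $c=(\hat\psi_{21}-\hat\psi_{20})/8$, take
$$q_{20}=\hat\psi_{20}+c,\qquad q_{21}=\hat\psi_{21}-c,\qquad q_{10}=\hat\psi_{10}-c.$$
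All three norms are below $1$, and $\frac13\sum_jq_{ij}=x_i$. So $\omega^*=0$ by (1). For nearby data $x_i+v_i$, the vectors $q_{ij}+v_i-v_j$ again certify a single cluster.

By Theorem 1, $\tilde\omega\to0$ as $\xi\to0$. For small $\xi$, the $\nabla H$ terms therefore vanish, and (1) gives $\sum_j(\psi_{ij}-\hat\psi_{ij})=-3\tilde\omega_i$. Since $\psi_{ij}=\Pi(\tilde\theta_{ij}/\xi)$ and $\Pi$ is firmly nonexpansive,
$$\xi\sum_{i<j}\|\psi_{ij}-\hat\psi_{ij}\|^2\le\sum_{i<j}\big\langle\psi_{ij}-\hat\psi_{ij},\ \tilde\theta_{ij}-\xi(z_i-z_j)\big\rangle=-3\langle\tilde\omega,\tilde\omega-\xi z\rangle\le\tfrac34\xi^2\|z\|^2.$$
Thus $\psi\to\hat\psi$. It follows that $\tilde\theta_{10}/\xi\to u_1/2$, and that the directions of $\tilde\theta_{20}$ and $\tilde\theta_{21}$ converge to those of $z_2-z_0$ and $z_2-z_1$. These two directions are linearly independent, and $\tilde\theta_{20}-\tilde\theta_{21}=\tilde\theta_{10}$. Hence $\tilde\theta_{2j}/\xi\to z_2-z_j$ for $j=0,1$. The shorter of these two limits has length $M$. ∎
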